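# Exact Universality Thresholds for Brownian Kernel Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brownian kernel ladders generate a hierarchy of reproducing kernel Hilbert spaces by integrating Brownian pullback kernels against one measure per layer. We determine which Hölder–Zygmund classes $\mathcal C^s([0,1]^d)$ they represent exactly, up to an additive constant, for every dimension $d\ge2$ and depth $L\ge3$.

The main result concerns finitely supported measures. Ladders of this kind, chosen according to the target, represent the whole class if and only if $s>d\,2^{3-L}$. A single fixed one can do so if and only if $s>d$. For arbitrary measures, the corresponding conditions are $s>(d+1)2^{1-L}$ and $s>d/2+2^{2-L}$. Consequently, every function represented by an integral ladder is represented exactly by a ladder of bounded width with $\lfloor\log_2d\rfloor+3$ more layers.

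The first threshold is the case $p=2$ of a superposition theorem. For $1<p<\infty$, finite depth-$L$ superpositions of univariate $W^{1,p}$ functions and addition cover $\mathcal C^s$ if and only if $s>d(1-1/p)^{L-3}$. This gives the exact trade-off between depth and smoothness in the range between the Kolmogorov–Bary representation and Vitushkin's obstruction.

## 1 Introduction

A hierarchy of function spaces explains depth only to the extent that one knows which functions each level contains. For a single kernel, this is a classical embedding question. Deep models add two difficulties. The representation may depend on the target, and the infinite-width space may contain functions that no finite model represents.

Brownian kernel ladders (BKLs), introduced by Mohammadigohari, Di Fatta, Nicosia and Pardalos [1], exhibit both. Each layer is a reproducing kernel Hilbert space (RKHS) determined by a measure on the previous layer. The structural theory in [1] concerns the union over all such measures, whereas the statistical theory concerns ladders fixed in advance. That paper separates consecutive depths by a function with a Hölder singularity. It leaves universality, depth-dependent representation efficiency and finite realization open.

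We ask how smooth a function on $[0,1]^d$ must be for a depth-$L$ representation to be guaranteed. Table 1 gives the answer in all four regimes.

| | ladder chosen for the target | one fixed ladder |
|---|---|---|
| finitely supported measures | $s>d\,2^{3-L}$ | $s>d$ |
| arbitrary measures | $s>(d+1)\,2^{1-L}$ | $s>d/2+2^{2-L}$ |

*Table 1. Necessary and sufficient conditions for representing every $f\in\mathcal C^s([0,1]^d)$ with $f(0)=0$, for $d\ge2$ and $L\ge3$.*

Most of the work lies in the first row. A ladder with finitely supported measures computes a finite superposition of univariate functions with square-integrable derivatives. Its universality is therefore a version of Hilbert's thirteenth problem. Approximation is not enough here: infinitely many scales of the target must be stored exactly in finitely many functions of finite energy.

*Relation to Superposition Theorems and Kernel Models.* Kolmogorov [5] represented every continuous function as $\sum_q g_q(\sum_i\phi_{qi}(x_i))$. Fridman [6] and Kahane [7] made the inner functions Lipschitz, while the outer functions remain merely continuous. Bary [9] wrote every continuous univariate function as a sum of three compositions of absolutely continuous functions. Together, these theorems show that $W^{1,1}$ building blocks represent every continuous function at bounded depth. In the other direction, Vitushkin's obstruction [8] shows that Lipschitz building blocks cannot cover $\mathcal C^s$ at any depth when $s<d$. Theorem 2 settles every exponent $1<p<\infty$, and shows that depth matters throughout this range.

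Regular superpositions are also of interest for Kolmogorov–Arnold networks [13]. Schmidt-Hieber [10] obtains a Hölder outer function by using a discontinuous inner function. Lai and Shen [11] assume regularity of the outer function, and Song et al. [12] construct smooth approximate superpositions.

On the kernel side, BKLs are related to neural Hilbert ladders [4]. Follain and Bach [2] give a sufficient Fourier condition for membership at depth two. Finite approximation rates for a path-atomic variant appear in [3]. These works do not give necessary and sufficient smoothness conditions.

Several of our tools have classical sources:

- Step-like inner functions that label cells come from [5], and control of their total speed is in the spirit of [7].
- Lemma C5 is a quantitative counterpart of Bary's theorem.
- The counting arguments follow the entropy method surveyed in [8]. They use configurations familiar from ridge-function theory [16] and the known entropy of convex hulls of half-spaces (see [17]).
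- Random signs are used to obstruct embeddings into RKHSs in [14].
- The lacunary features in Section B.5 are modeled on snowflake embeddings [15].

*Contributions.*

1. We determine the four thresholds in Table 1, including the endpoints (Theorem 1).
2. We determine the threshold for finite $W^{1,p}$ superpositions at every depth $L\ge3$ (Theorem 2).
3. We show that the integrals in a BKL can be removed exactly by adding layers, and that one added layer does not suffice (Corollary 1).

Sections 2 and 3 fix notation and the models, and Section 4 states the results. The proofs are in Appendix B, with supporting lemmas in Appendices C and D.

## 2 Notation

Let $I=[0,1]$, $\mathbb T=\mathbb R/\mathbb Z$ and $\mathcal X=I^d$, where $d\ge2$. For $s>0$, the Hölder–Zygmund space is $\mathcal C^s=B^s_{\infty,\infty}(\mathcal X)$. It is the usual Hölder space when $s$ is not an integer, and it contains $C^s$ otherwise. Since all BKL functions vanish at the origin, we work with $\mathcal C_0^s=\{f\in\mathcal C^s:f(0)=0\}$.

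For $1<p<\infty$, let $\mathcal G_p$ consist of the locally absolutely continuous $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and $\|g\|_{\mathcal G_p}:=\|g'\|_{L^p}<\infty$. Its elements are called *profiles*. They satisfy

$$|g(a)-g(b)|\le\|g\|_{\mathcal G_p}|a-b|^{\alpha},\qquad \alpha:=1-1/p.\tag{2.1}$$

The space $\mathcal G_2$ is the RKHS of the Brownian kernel $k^{(\mathrm B)}(a,b)=(|a|+|b|-|a-b|)/2$.

The *entropy* of a set at radius $\delta$ is the logarithm of its $\delta$-covering number. We write $\Delta_bg(t)=g(t+b)-g(t)$. Constants $c,C>0$ may change from line to line.

## 3 Integral and Finite Ladders

### 3.1 Canonical Ladders

Following [1], let $\mathcal H^{(1)}$ be the space of linear functions $w\cdot x$, with norm $|w|$. A *canonical ladder* of depth $L$ is specified by probability measures $\mu^{(l)}$ on the unit spheres of $\mathcal H^{(l)}$, $1\le l<L$. Here $\mathcal H^{(l+1)}$ is the RKHS of

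$$k^{(l)}(x,y)=\int k^{(\mathrm B)}(u(x),u(y))\,d\mu^{(l)}(u).$$

We write $\|\cdot\|_l$ for the norm of $\mathcal H^{(l)}$. The *envelope* $\widehat{\mathcal H}^{(L)}$ is the union of all top layers $\mathcal H^{(L)}$. The complexity $\widehat C^{(L)}(f)$ is the infimum of $\|f\|_L$ over the ladders containing $f$.

The indicator feature map of the Brownian kernel shows that $\mathcal H^{(l+1)}$ consists of the functions

$$F(x)=\int\!\!\int_0^{u(x)}h(u,t)\,dt\,d\mu^{(l)}(u),\qquad \|F\|_{l+1}=\min_h\|h\|_{L^2(\mu^{(l)}\otimes dt)}.\tag{3.1}$$

In particular, if $\mu^{(l)}$ gives mass at least $\lambda>0$ to $u/\|u\|_l$, then

$$\|g\circ u\|_{l+1}^2\le\lambda^{-1}\|u\|_l\,\|g\|_{\mathcal G_2}^2,\qquad \|u\|_{l+1}^2\le2\lambda^{-1}\|u\|_l\,\|u\|_\infty .\tag{3.2}$$

The second bound is the first with $g(t)=t$ on $[-\|u\|_\infty,\|u\|_\infty]$.

### 3.2 Finite Ladders and Networks

**Definition 1.** A canonical ladder is *finite* if all its measures have finite support.

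A *network* of depth $L$ and width $Q$ has linear units $u_{1,q}(x)=w_q\cdot x$ and further units

$$u_{l,q}=\sum_{q'=1}^Q g_{l,q,q'}\circ u_{l-1,q'},\qquad 2\le l\le L,\quad 1\le q\le Q.$$

Let $\mathcal F_p^{(L)}$ be the set of outputs $u_{L,1}$ of networks of any finite width with profiles in $\mathcal G_p$.

**Proposition 1 (finite ladders are networks).** *The union of the top layers of finite depth-$L$ ladders is $\mathcal F_2^{(L)}$. A network of width $Q$ gives a ladder with at most $Q$ atoms per layer. The norm of its output is bounded in terms of $L$, $Q$, and the norms of its weights and profiles.*

*Proof.* If $\mu^{(l)}$ has atoms $u_1,\dots,u_Q$, then (3.1) gives $\mathcal H^{(l+1)}=\{\sum_qg_q\circ u_q:g_q\in\mathcal G_2\}$. Thus the atoms of a finite ladder are the units of a network.

Conversely, let $\mu^{(l)}$ be the average of the Dirac masses at the normalized nonzero units of layer $l$, or any Dirac mass if all these units vanish. Then apply (3.2) inductively. ∎

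## 4 Results: Universality and Exact Finite Realization

### 4.1 Universality Thresholds

**Theorem 1 (universality thresholds).** *Let $d\ge2$, $L\ge3$ and $s>0$.*

*(i) $\mathcal C_0^s\subseteq\mathcal F_2^{(L)}$ if and only if $s>d\,2^{3-L}$.*

*(ii) The top layer of some finite depth-$L$ ladder contains $\mathcal C_0^s$ if and only if $s>d$.*

*(iii) $\mathcal C_0^s\subseteq\widehat{\mathcal H}^{(L)}$ if and only if $s>(d+1)2^{1-L}$.*

*(iv) The top layer of some canonical depth-$L$ ladder contains $\mathcal C_0^s$ if and only if $s>d/2+2^{2-L}$.*

*Above each threshold, the representation can be chosen with top-layer norm at most $C\|f\|_{\mathcal C^s}$. This constant, and the number of atoms in (i) and (ii), depend only on $d,s,L$.*

**Remark 1.**

1. *Depth and adaptation.* If the ladder may depend on the target, each layer halves the required smoothness. For $s\le d$, the least depth $L\ge3$ that works in (i) is $4+\lfloor\log_2(d/s)\rfloor$. For a fixed ladder, no depth reaches $s=d/2$. For a fixed finite ladder, layers after the third do not lower the threshold.
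2. *Smooth separating functions.* At $s=(d+1)2^{1-L}$, the space $\mathcal C_0^s$ lies in $\widehat{\mathcal H}^{(L+1)}$ but not in $\widehat{\mathcal H}^{(L)}$. In high dimension, consecutive depths are therefore separated by functions with many continuous derivatives.
3. *Dictionaries.* The thresholds in (ii) and (iv) do not change if one ladder is replaced by a countable dictionary. For (ii) this is part of the proof, and for (iv) it follows from Lemma D3(iv). These thresholds thus decide when the statistical models of [1] can contain a whole smoothness ball.

### 4.2 Finite Sobolev Superpositions

**Theorem 2 (depth and smoothness of superpositions).** *Let $d\ge2$, $L\ge3$, $s>0$ and $1<p<\infty$. Then*

$$\mathcal C_0^s\subseteq\mathcal F_p^{(L)}\quad\Longleftrightarrow\quad s>d\,(1-1/p)^{L-3}.$$

*Above the threshold, the width and the norms of all weights and profiles are bounded uniformly over the unit ball of $\mathcal C_0^s$. For $L=3$, the first two layers can be chosen independently of the target.*

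**Corollary 1 (exact removal of the integrals).** *Let $L\ge3$. Then*

$$\widehat{\mathcal H}^{(L)}\subseteq\mathcal F_2^{(L+3+\lfloor\log_2d\rfloor)},\qquad \widehat{\mathcal H}^{(L)}\not\subseteq\mathcal F_2^{(L+1)}.$$

*The width in the inclusion depends only on $d$ and $L$. Moreover,*

$$\bigcup_L\widehat{\mathcal H}^{(L)}=\bigcup_L\mathcal F_2^{(L)}=\bigcup_{s>0}\mathcal C_0^s .$$

*Proof.* Lemma D3(i) gives $\widehat{\mathcal H}^{(L)}\subseteq\mathcal C_0^s$ for $s=2^{1-L}$. Theorem 1(i) then yields the inclusion and the equalities. For the non-inclusion, apply Theorem 1(i) and (iii) with $s=d\,2^{2-L}>(d+1)2^{1-L}$. ∎

## 5 Conclusion

The thresholds separate three resources of a Brownian kernel ladder. Depth halves the required smoothness at each layer, provided the ladder adapts to the target. Without adaptation, the threshold stays above $d/2$. Infinite width is worth between one and two layers when measured by these thresholds, and finitely many atoms suffice for every Hölder function.

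Several questions remain. The widths in our construction are large and have not been optimized. We have not determined whether the term $\log_2d$ in Corollary 1 is necessary. The results concern representation and do not provide a training algorithm.

## Appendix A. Additional Notation

**Tracks.** A *track* is a Lipschitz function $I\to\mathbb R$. A *bank* is a finite family $z=(z_\nu)$ of tracks, and its *speed* is $v(z)=\operatorname{ess\,sup}\sum_\nu|z_\nu'|$. Let $n$ be a power of two.

- The bank has *grain* $n$ if each track is affine on the cells of the grid $n^{-1}\mathbb Z$, and its slopes and its value at $0$ lie in $n^{-1}\mathbb Z$.
- The bank is *$n$-parked* if there are unions $E_\nu$ of closed cells of this grid, at mutual distance at least $3/n$, such that $z_\nu$ takes values in $n^{-1}\mathbb Z$ outside $E_\nu$.

Both properties persist when $n$ is replaced by a larger power of two.

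**Splines.** A *spline of degree $r$* on a product partition is a continuous function that is, on each cell, a polynomial of degree at most $r$ in each variable. Interpolation means tensor Lagrange interpolation at $r+1$ equally spaced points per cell and variable, endpoints included.

**A random target.** Fix $\eta\in C_c^\infty((0,1)^d)$ with $0\le\eta\le1$ and $\eta=1$ on $[\frac14,\frac34]^d$. For $k\in\{0,\dots,N-1\}^d$, put $\eta_{N,k}(x)=\eta(Nx-k)$. The cubes $(k+[\frac14,\frac34]^d)/N$ are the *$N$-cores*. With $N_j=2^{j^2}$ and independent uniform signs $\sigma_{j,k}$, set

$$f_\sigma=\sum_{j\ge1}N_j^{-s}\sum_k\sigma_{j,k}\,\eta_{N_j,k}.\tag{A.1}$$

By Lemma D1(iii), this function and its partial sums lie in a fixed ball of $\mathcal C_0^s$.

## Appendix B. Proofs

### B.1 Proof of Theorem 2: Sufficiency

For $L=3$, apply Lemma C4 with $\gamma=1$. Layer one consists of the coordinates, and layer two consists of the sums $\sum_i\phi_{qi}(x_i)$.

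For $L=3+m$ with $m\ge1$, choose $\gamma$ with $\alpha^m<\gamma<\min\{1,s/d\}$. Lemma C4 gives outer functions in $C^\gamma$. After rescaling its interval, Lemma C5 writes each of them as a bounded number of terms $G_1\circ\dots\circ G_m\circ V$. The functions $V$ form layer three, and the $G_j$ occupy the remaining $m$ layers.

It remains to make the profiles vanish at zero. Replace each unit $u$ by $u-u(0)$, and each univariate function $g$ applied to it by $g(\cdot+u(0))-g(u(0))$. Make the latter constant on each side outside the range of its argument. All profiles now lie in $\mathcal G_p$ with bounded norms, and the output is $f-f(0)=f$. ∎

### B.2 Proof of Theorem 2: Necessity

The spaces $\mathcal C_0^s$ are nested, so it suffices to treat $s=d\alpha^{L-3}$.

**Step 1** (countable reduction). Fix $Q$ and a number $\tau=\tau(Q)>0$, chosen below. Consider networks of width $Q$ whose weights and profiles have norm at most $Q$. Require each profile in layers $l\ge3$ to be within $\tau$ of a prescribed element of a countable dense subset of $\mathcal G_p$. Let $\mathcal N$ be the set of their outputs.

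Countably many such sets cover $\mathcal F_p^{(L)}$. It is therefore enough to show that $f_\sigma\notin\mathcal N$ almost surely. Constants below depend on $Q,L,d,p$, but not on $\tau$ or the prescribed elements. By (2.1), all units are bounded by such a constant.

**Step 2** (encoding). Put $\varepsilon=c_1N^{-s}$ and $\delta_l=\varepsilon^{\alpha^{l-L}}$. Then $\delta_{l-1}^\alpha=\delta_l$, $\delta_L=\varepsilon$, and $\delta_3$ is a constant multiple of $N^{-d}$. The *type* of a network consists of the following data:

1. The weights $\hat w_q$ obtained by rounding $w_q$ to precision $\delta_1$. They determine a set $X$ through Lemma C7.
2. The values of each profile $g_{2,q,q'}$ on $\hat w_{q'}\cdot X$, rounded to precision $\delta_2$.
3. For each profile in a layer $l\ge3$, a ball containing it from a fixed uniform $\delta_3$-cover of its $\tau$-ball, on the bounded interval containing all unit values.

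By (2.1) and induction on $l$, the layer-$l$ units of two networks of the same type differ by at most $C\delta_l$ on $X$. Choose $c_1$ so that their outputs differ by at most $N^{-s}/4$ there.

**Step 3** (counting). By Lemmas C7 and D2(i), the logarithm of the number of types is at most

$$C\log N+C\frac{N^d}{\log^2N}\log N+C\tau N^d.$$

Choose $\tau$ so that this is at most $c_0N^d/20$ for large $N$, with $c_0$ from Lemma C7. For each type that occurs, take the uniform measure on $X$ and the output of one network of that type. These pairs are tests as in Lemma C6, which gives $f_\sigma\notin\mathcal N$ almost surely. ∎

### B.3 Proof of Theorem 1(i) and (ii)

Part (i) follows from Theorem 2 and Proposition 1.

If $s>d$, Theorem 2 gives fixed second-layer units $u_1,\dots,u_Q$ such that every $f\in\mathcal C_0^s$ equals $\sum_qg_q\circ u_q$, with $\|g_q\|_{\mathcal G_2}\le C\|f\|_{\mathcal C^s}$. Discard zero units. Let $\mu^{(1)}$ be uniform on the coordinates, and let every later measure be uniform on the normalized $u_q$. This is possible because (3.2) keeps the $u_q$ in every layer. The resulting ladder proves sufficiency in (ii).

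Conversely, take $s=d$. The top layer of a finite ladder is $\{\sum_{q\le Q}g_q\circ u_q\}$ for fixed $u_q$. For any $\tau>0$, it is a countable union of sets in which each $g_q$ ranges over a $\tau$-ball. By Lemma D2(i), each such set has uniform entropy at most $C\tau/\delta$. For small $\tau$, Lemma C6 excludes $f_\sigma$ from all of them almost surely. The same holds simultaneously for countably many ladders. ∎

### B.4 Proof of Theorem 1(iii)

**Step 1** (sufficiency). The uniform measure on the Euclidean sphere gives Lévy's kernel

$$c(|x|+|y|-|x-y|)=c'\int_{\mathbb R^d}(e^{i\xi\cdot x}-1)\overline{(e^{i\xi\cdot y}-1)}\,|\xi|^{-d-1}d\xi .$$

Hence $\widehat C^{(2)}(F-F(0))\le C\|F\|_{H^{(d+1)/2}(\mathbb R^d)}$.

Let $\|f\|_{\mathcal C^s}\le1$ and $f(0)=0$. Decompose $f=\sum_jf_j$ by Lemma D1(i), and put $u_j=f_j-f_j(0)$. Multiplying $f_j$ by a fixed cutoff and using Bernstein's inequality gives

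$$\|u_j\|_\infty\le C2^{-js},\qquad\widehat C^{(2)}(u_j)\le C2^{j((d+1)/2-s)}.$$

Append $L-2$ Dirac measures, each at the normalized $u_j$. Then (3.2) yields

$$\widehat C^{(L)}(u_j)\le C2^{j((d+1)2^{1-L}-s)}.$$

Above the threshold this decays geometrically. By Lemma D3(i) and (ii), $\sum_ju_j$ converges to $f$ in $\widehat{\mathcal H}^{(L)}$, with bounded complexity.

**Step 2** (entropy in $L^2(\mathcal X)$). Let $\mathcal U_l$ be the union of the unit balls of all $l$-th layers. Its elements are bounded by $\sqrt d$. Let $\mathcal K_{l+1}$ be the closed convex hull of

$$\{g\circ u:u\in\mathcal U_l,\ \|g\|_{\mathcal G_2}\le1\}.$$

By (3.1), $\mathcal U_{l+1}\subseteq\mathcal K_{l+1}$. We claim that for $l\ge2$ the set $\mathcal K_l$ has entropy at most $C\delta^{-e_l}$, where $e_l=2^{l-1}d/(d+1)$.

Writing $g(w\cdot x)=\int_0^{w\cdot x}g'$ shows that $\mathcal K_2$ lies in a multiple of the closed absolutely convex hull of the half-space indicators. These indicators have covering numbers at most $C\delta^{-2d}$. Lemma D2(ii) proves the claim for $l=2$.

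For the induction step, (2.1) gives $\|g\circ u-g\circ u'\|_{L^2}^2\le\|u-u'\|_{L^2}$. The generators of $\mathcal K_{l+1}$ therefore have entropy at most $C\delta^{-2e_l}+C/\delta$. Since $2e_l>2$, Lemma D2(iii) proves the claim for $l+1$.

**Step 3** (necessity). Take $s=(d+1)2^{1-L}$, so that $e_L=d/s$. Define $\mathcal K'$ like $\mathcal K_L$, but with $1$-Lipschitz functions $g$ vanishing at zero. Its generators have entropy at most $C\delta^{-e_{L-1}}$. Apply Lemma D2(iii) with an exponent strictly between $\max\{2,e_{L-1}\}$ and $e_L$. This shows that $\mathcal K'$ has entropy $o(\delta^{-e_L})$.

Fix $\tau>0$. Splitting $h$ in (3.1) according to whether $|h|\le A$ gives

$$\widehat{\mathcal H}^{(L)}\subseteq\bigcup_{A\in\mathbb N}(A\mathcal K'+\tau\mathcal K_L).$$

Each set on the right has entropy at most $(C\tau^{e_L}+o(1))\delta^{-d/s}$. For small $\tau$, Lemma C6 excludes $f_\sigma$ from their union almost surely. ∎

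### B.5 Proof of Theorem 1(iv)

Put $\vartheta=2^{3-L}$. The condition in the theorem is $2s>d+\vartheta$.

**Step 1** (construction of the ladder). Suppose the condition holds, and choose $s'<s$ with $2s'>d+\vartheta$. Let $b$ be a large integer. For $j\ge0$, call the $2d$ functions $\sin(b^jx_i)$ and $\cos(b^jx_i)-1$ the *features of order $j$*.

Let $\mu^{(1)}$ be uniform on the coordinates. A feature $\varphi$ of order $j$ then has norm at most $Cb^j$ in $\mathcal H^{(2)}$. For $2\le l\le L-2$, let $\mu^{(l)}$ give mass $c(j+1)^{-2}$ to each normalized feature of order $j$. By (3.2),

$$\|\varphi\|_{L-1}\le C(j+1)^2b^{j\vartheta}.$$

For the last measure, draw $J\ge1$ with probability proportional to $J^{-2}$. With independent standard Gaussians $\xi_\varphi$, put

$$u=cJ^{-3}b^{-J\vartheta}\sum_{\operatorname{order}(\varphi)<J}\xi_\varphi\varphi .$$

The first moment $\mathbb E\|u\|_{L-1}$ is finite, and we choose $c$ to make it one. By Lemma D3(iii), the law of $u$ defines the top kernel of a canonical ladder. This kernel is $\frac12(\Gamma(x)+\Gamma(y)-\Gamma(x-y))$, where

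$$\Gamma(h)=c\sum_{J\ge1}J^{-5}b^{-J\vartheta}\sqrt{\psi_J(h)},\qquad\psi_J(h)=\sum_{i\le d}\sum_{j<J}(1-\cos b^jh_i).$$

**Step 2** (Fourier coefficients). We have $\sqrt\psi=c\int_0^\infty(1-e^{-t\psi})t^{-3/2}dt$. Let $Z_{ij}$ be independent rate-one simple random walks. Then $e^{-t\psi_J}$ is the characteristic function of the vector with coordinates $\sum_{j<J}b^jZ_{ij}(t)$. Consequently $\Gamma(h)=\sum_{k\ne0}\Gamma_k(1-\cos k\cdot h)$ with $\Gamma_k=\Gamma_{-k}\ge0$, and the kernel equals

$$\tfrac12\sum_{k\ne0}\Gamma_k(e^{ik\cdot x}-1)\overline{(e^{ik\cdot y}-1)}.$$

The local limit theorem gives an absolute constant $c_2>0$ such that $\mathbb P(Z_{ij}(t)=m)\ge c_2/b$ for integers $|m|<b$ and $b^2\le t\le2b^2$. Choose $b$ so that $c_2^d\,b^{2s'-d-\vartheta}\ge2$. If $b^{J-1}\le|k|_\infty<b^J$, expanding the coordinates of $k$ in base $b$ gives

$$\Gamma_k\ge cJ^{-5}b^{-J\vartheta}(c_2/b)^{dJ}\ge c|k|^{-2s'}.$$

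Extend $f\in\mathcal C_0^s$ periodically by Lemma D1(i). Then $f=\sum_{k\ne0}\hat f_k(e^{ik\cdot x}-1)$, and

$$\|f\|_L^2\le2\sum_{k\ne0}|\hat f_k|^2/\Gamma_k\le C\|f\|_{\mathcal C^s}^2.$$

**Step 3** (the metric of an arbitrary ladder). For any canonical ladder, let $d_l(x,y)$ be the supremum of $|u(x)-u(y)|$ over $\|u\|_l\le1$. Then

$$d_{l+1}(x,y)^2=\int|u(x)-u(y)|\,d\mu^{(l)}(u)\le d_l(x,y).$$

Below, integrals in $x$ run over $\{x:x,x+h\in\mathcal X\}$. If $|w|=1$ and $\|g\|_{\mathcal G_2}\le1$, then $u(x)=g(w\cdot x)$ satisfies $\int|u(x+h)-u(x)|\,dx\le C|h|$, because sections of the cube have bounded area. By (3.1), the same holds on the unit ball of $\mathcal H^{(2)}$. Hence $\int d_3(x,x+h)^2dx\le C|h|$, and repeated use of Jensen's inequality gives

$$\int d_L(x,x+h)^2\,dx\le C|h|^\vartheta .\tag{B.1}$$

**Step 4** (necessity). Suppose $\mathcal C_0^s\subseteq\mathcal H^{(L)}$. The inclusion is bounded by the closed graph theorem. Averaging the squared norms of the partial sums of (A.1) over the signs gives

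$$\sum_jN_j^{-2s}\sum_k\|\eta_{N_j,k}\|_L^2<\infty.\tag{B.2}$$

Let $h=(1/N,0,\dots,0)$. If $k_1<N-1$ and $x$ lies in the $k$-th core, then $\eta_{N,k}(x)-\eta_{N,k}(x+h)=1$. Thus $d_L(x,x+h)\ge\|\eta_{N,k}\|_L^{-1}$. By (B.1) and the Cauchy–Schwarz inequality,

$$CN^{-\vartheta}\ge N^{-d}\sum_{k_1<N-1}\|\eta_{N,k}\|_L^{-2}\ge\frac{cN^d}{\sum_k\|\eta_{N,k}\|_L^2}.$$

Now (B.2) implies $\sum_jN_j^{d+\vartheta-2s}<\infty$, so $2s>d+\vartheta$. ∎

## Appendix C. Internal Lemmas

The first lemma splits a target into finitely many series, each with widely separated scales. It also holds for $d=1$.

**Lemma C1 (separation of scales).** *Let $0<s'<s\le r$, and let $r,\ell\ge1$ and $\Theta\ge2$ be integers. For every sufficiently large integer $a_0$, each $f\in\mathcal C^s$ has a decomposition, linear in $f$,*

$$f=\sum_{a_0\le a<\Theta a_0}\ \sum_{j\ge0}S_{a,j}.$$

*With $M=2^{\ell a\Theta^j}$, the term $S_{a,j}$ is a spline of degree $r$ and mesh $1/(4M)$, and $\|S_{a,j}\|_\infty\le CM^{-s'}\|f\|_{\mathcal C^s}$.*

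*Proof.* List these numbers $M$ in increasing order. The logarithms of consecutive ones have ratio at most $1+1/a_0\le s/s'$. Interpolate $f$ on the corresponding nested meshes and take successive differences. By Lemma D1(ii), the interpolation errors are at most $CM^{-s}\|f\|_{\mathcal C^s}$, which gives the bound. The first interpolant is covered by enlarging $C$. ∎

**Lemma C2 (moving one track at a time).** *Let $z$ be a bank of $J$ tracks, let $M,n$ be positive integers, and let $v(z)+4J/n\le v\le1$. There is a bank $\tilde z$, affine on the cells of $(Mn)^{-1}\mathbb Z$, with the following properties.*

*(i) $\tilde z=z$ on $M^{-1}\mathbb Z$, $v(\tilde z)\le v$, and $\|\tilde z_\nu-z_\nu\|_\infty\le1/M$.*

*(ii) There are unions of closed cells $E_\nu$, at mutual distance at least $3/(Mn)$, such that outside $E_\nu$ the track $\tilde z_\nu$ takes only the values $z_\nu(k/M)$.*

*(iii) Suppose $z$ has grain $n$, $M\ge n$ is a power of two, and $v\in n^{-1}\mathbb Z$. Then $\tilde z$ has grain $Mn$ and is $Mn$-parked. On each cell of $n^{-1}\mathbb Z$, the difference $\tilde z-z$ has period $1/M$.*

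*Proof.* On $[k/M,(k+1)/M]$, let $m_\nu$ be the mean slope of $z_\nu$, so that $\sum_\nu|m_\nu|\le v(z)$. Let the tracks move in turn. Track $\nu$ uses $\lceil n|m_\nu|/v\rceil$ consecutive cells. It has slope $v\operatorname{sign}m_\nu$ on all but the last of them, where its slope is chosen to reach $z_\nu((k+1)/M)$. All tracks then rest for three cells.

This uses at most $nv(z)/v+4J\le n$ cells, and proves (i) and (ii). The pattern depends only on $(m_\nu)$, and its slopes lie in $v\mathbb Z+nm_\nu\mathbb Z$. Under the assumptions of (iii), we also have $z_\nu(k/M)\in(Mn)^{-1}\mathbb Z$. This proves (iii). ∎

**The lookup construction.** We next use a parked bank to compute a spline exactly. Fix $r\ge1$ and $D\in\{d,2d\}$. The spline will be evaluated at

$$y(x)=x\quad(D=d),\qquad y(x)=(x,Mx)\in I^d\times\mathbb T^d\quad(D=2d).$$

Each variable $y_l$ thus depends on one coordinate of $x$.

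A *lookup bank* has one *module* for each triple

$$(\kappa,\rho,m)\in\{0,1\}^d\times(\mathbb Z/4)^D\times\{0,\dots,r-1\}^D.$$

A module has an outer function $g$ and the following tracks:

- two *gate* tracks for each coordinate $x_i$;
- one *address* track $a_l$ and $m_l+1$ *signal* tracks for each variable $y_l$.

Each track is evaluated at the coordinate $x_i$ to which it belongs, and its *color* is $\kappa_i$. If $b_1,\dots,b_R$ are the values of the gates and signals, the output of the module is

$$\Delta_{b_1}\cdots\Delta_{b_R}\,g(a_1+\dots+a_D).\tag{C.1}$$

This is a sum of $2^R$ terms $\pm g(\sum_i\phi_i(x_i))$, where each $\phi_i$ is a sum of distinct tracks. The output of the bank is the sum over its modules. Fix a power of two $H$ with $H\ge R+2$ for all modules.

Suppose the bank is $n$-parked. For $c\in\{0,1\}$, let $E^c$ be the union of the sets $E_\nu$ of color $c$. Define piecewise affine functions by their values on $n^{-1}\mathbb Z$:

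- $\chi_c'$ is $0$ at nodes in $E^c$ and $1$ at the other nodes;
- $\chi_0$ is $0$ at nodes within distance $1/n$ of $E^0$ and $1$ at the other nodes, and $\chi_1=1-\chi_0$.

Since $E^0$ and $E^1$ are $3/n$ apart, $\chi_c$ vanishes on every cell that meets $E^c$. Hence $\chi_c=\chi_c'=0$ on $E^c$, and $\chi_c\chi_c'=\chi_c$ everywhere.

Partition the range of each $y_l$, with nodes numbered consecutively from $0$ by integers less than an integer $B$. On $\mathbb T$, the number of cells must be a multiple of four, and indices are cyclic. Let $\lambda_k$ be the hat function of node $k$, or zero if there is no such node. For a residue $e$ modulo four, put $\Lambda_e=\sum_{k\equiv e}\lambda_k$.

Let $A_e$ be the piecewise affine function whose value at node $j$ is the integer $k\equiv e$ in $[j-2,j+1]$, reduced cyclically on $\mathbb T$. Then, for $k\equiv e$,

$$A_e=k,\qquad\Lambda_e=\lambda_k,\qquad\Lambda_{e+1}=\lambda_{k+1}\qquad\text{on }\operatorname{supp}\lambda_k.\tag{C.2}$$

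To *load* the bank with amplitude $\beta$ means to add the following increments in each module.

| track | increment |
|---|---|
| the two gates of $x_i$ | $\beta\chi_{\kappa_i}$ and $\beta\chi'_{\kappa_i}$ |
| the first signal of $y_l$ | $\beta\Lambda_{\rho_l}(y_l)$ |
| the other signals of $y_l$ | $\beta\Lambda_{\rho_l+1}(y_l)$ |
| the address of $y_l$ | $H\beta B^{l-1}A_{\rho_l}(y_l)$ |

**Lemma C3 (exact lookup).** *Load an $n$-parked lookup bank, where $H\beta B^D\le1/n$. For every spline $S$ of degree $r$ on the product partition, there are smooth $1$-periodic outer functions, linear in $S$, for which the output is $S(y(x))$ on all of $\mathcal X$. They satisfy*

$$\|g^{(j)}\|_\infty\le C_j\|S\|_\infty\beta^{-j},\qquad|\operatorname{supp}g\cap I|\le HnB^D\beta,$$

*where $C_j$ depends only on $j,r,d$.*

*Proof.* The nonzero functions $\psi_{k,m}=\lambda_k\lambda_{k+1}^m$, $0\le m<r$, form a basis of the univariate splines. On a cell with local coordinate $t$, they reduce to $1-t$, $t$, and $(1-t)t^m$ for $1\le m<r$. Therefore

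$$S(y)=\sum_{k,m}c_{k,m}\prod_l\psi_{k_l,m_l}(y_l),\qquad|c_{k,m}|\le C\|S\|_\infty .$$

For the module $(\kappa,\rho,m)$, choose $\zeta\in C_c^\infty((-1,R+1))$ equal to $t^R/R!$ on $[0,R]$. Set

$$g(t)=\sum_{j\in\mathbb Z}\ \sum_{k\equiv\rho}c_{k,m}\,\zeta\Big(\frac{t-j/n}{\beta}-H\sum_lB^{l-1}k_l\Big).$$

The summands have disjoint supports, which gives the stated bounds. We claim that the output of this module is

$$\prod_i\chi_{\kappa_i}(x_i)\sum_{k\equiv\rho}c_{k,m}\prod_l\psi_{k_l,m_l}(y_l).\tag{C.3}$$

Suppose first that $x_i\in E^{\kappa_i}$ for some $i$. Both gate increments vanish at $x_i$. Since $x_i$ lies in only one set $E_\nu$, at least one of these two gates has its value in $n^{-1}\mathbb Z$. The corresponding difference annihilates the $1/n$-periodic function $g$. Both (C.1) and (C.3) are then zero.

Otherwise, all values of the module's tracks before loading lie in $n^{-1}\mathbb Z$. By periodicity, only the increments matter. If $\Lambda_{\rho_l}(y_l)=0$ for some $l$, both expressions again vanish. If not, there is a unique $k\equiv\rho$ with $\lambda_{k_l}(y_l)>0$ for all $l$. By (C.2), all arguments in (C.1) lie in the polynomial part of the summand indexed by $k$. The identity $\Delta_{b_1}\cdots\Delta_{b_R}(t^R/R!)=b_1\cdots b_R$ now gives (C.3).

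Summing (C.3) over the modules proves the lemma. ∎

Parking and loading change the output of the outer functions already installed. The next proof cancels this change. The change oscillates at a high frequency $M$, but it is a piecewise smooth function of the pair $(x,Mx)$ on a partition with few cells. A second bank can therefore correct it with outer functions of very small support. Two such banks take turns.

**Lemma C4 (Kolmogorov sums with regular outer functions).** *Consider either of the cases*

- *$\gamma=1$, $1<p<\infty$ and $Y=W^{1,p}(\mathbb T)$;*
- *$0<\gamma<1$, $p=\infty$ and $Y=C^\gamma(\mathbb T)$.*

*If $s>d\gamma$, there are finitely many $1$-Lipschitz functions $\phi_{qi}$ and bounded linear maps $\mathcal C^s\ni f\mapsto g_q\in Y$ such that*

$$f(x)=\sum_qg_q\Big(\sum_{i=1}^d\phi_{qi}(x_i)\Big),\qquad x\in\mathcal X.$$

*Proof.* **Step 1** (parameters). Fix $s'\in(d\gamma,s)$, and put $\varepsilon=1+1/p-\gamma\in(0,1)$. Choose integers $K$ and then $r$ with

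$$K\varepsilon\ge4d+4,\qquad K(s'-d\gamma)\ge2,\qquad r\ge\max\{s,K^2(d+1)\}.$$

For a large power of two $n_1$, define

$$M_t=n_t^K,\qquad n_{t+1}=M_t^{d+1}.$$

Constants in Steps 2–5 do not depend on $n_1$ or $t$. We take $n_1$ large enough for the inequalities used there.

Apply Lemma C1 with $\ell=K^2(d+1)$ and $\Theta=K^3(d+1)^3$, and treat each $n_1=2^a$ separately. After scaling, it suffices to represent a series $\sum_tS_t$ of the following kind. The term $S_t$ is zero unless $t\equiv2\pmod 3$. It is a spline of degree $r$ and mesh $1/(4M_t)$, with $\|S_t\|_\infty\le M_t^{-s'}$.

**Step 2** (invariants). Use three lookup banks: a *data bank* with $D=d$, and two *correcting banks* with $D=2d$. The correcting banks are active at alternate stages. Initially, all tracks and outer functions are zero. At the start of stage $t$, with $n=n_t$ and $M=M_t$, we require:

(a) Each bank has grain $n$ and speed at most $1-2^{-t}$. The active correcting bank is $n$-parked.

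(b) All outer functions are smooth, and $\|g^{(j)}\|_\infty\le n^j$ for $1\le j\le r+1$.

(c) The total output differs from $\sum_{t'<t}S_{t'}$ by at most $1/M$ on $\mathcal X$.

**Step 3** (updating the tracks). Partition $\mathbb T$ by $n^{-1}\mathbb Z$. Partition $I$ by $n^{-2}\mathbb Z$ together with the points

$$k/n\pm2^j/(Mn),\qquad j\ge0,\quad 2^j/(Mn)\le n^{-2}.$$

This partition of $I$ has fewer than $2n^2$ nodes. Its cell lengths are powers of two between $1/(Mn)$ and $n^{-2}$.

Call a track increment *small* if it equals $W(x,Mx)$ for a spline $W$ of degree one on this partition of $I\times\mathbb T$, with $\|W\|_\infty\le1/M$. We make three updates and check that all increments are small.

*The inactive correcting bank.* Park it by Lemma C2 with $v=1-2^{-t-1}$. On $[k/n,(k+1)/n]$, the increment of a track is $w_k(Mx)$. Here $w_k$ is piecewise affine on the partition of $\mathbb T$, $w_k(0)=0$, and $|w_k|\le1/M$.

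Define $W$ by its nodal values. At nodes $x$ inside $(k/n,(k+1)/n)$, use $w_k(\theta)$. At $x=k/n$, use $w_k(\theta)$ for $0\le\theta<1/2$ and $w_{k-1}(\theta)$ for $1/2\le\theta<1$. At the ends of $I$, use the only adjacent function.

On the two cells adjacent to $k/n$, the phase $Mx$ lies in $[0,1/n]$ and $[-1/n,0]$ modulo one, respectively. Thus $W(x,Mx)$ equals the increment on these cells, as it does on all the others.

*The active correcting bank.* Load it using the partitions above, with

$$B=2n^2,\qquad\beta=M^{-1}n^{-4d-2}.$$

Then $H\beta B^{2d}\le C/(Mn^2)\le1/n$. The increments are bounded by $C/(Mn^2)$, so they are small and have slopes at most $C/n$.

*The data bank.* Its update depends on $t$ modulo three.

- If $t\equiv0$, park it as above.
- If $t\equiv1$, add $x/(2M)$ to the address $a_d$ of every module.
- If $t\equiv2$, complete the loading begun at the previous stage, as follows.

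Before stage $t-1$, the data bank was $n_{t-1}$-parked. Replace the current bank by the result of loading that parked bank on the uniform partition of mesh $1/(4M)$, with

$$B=8M,\qquad\beta=(HB^dM_{t-1})^{-1}.$$

Lemma C3 applies because $H\beta B^d=1/M_{t-1}\le1/n_{t-1}$. On this partition, $A_e(x)-4Mx$ has period $1/M$ and is bounded by $2$. The linear part of the increment of $a_d$ is therefore $x/(2M_{t-1})$, which was already added at stage $t-1$.

Every remaining increment is bounded by $1/(MM_{t-1})$. It is the sum of a piecewise affine function on the grid $n_{t-1}^{-1}\mathbb Z$ and a $1$-periodic piecewise affine function of $Mx$ with nodes in $\frac14\mathbb Z$. Hence it is small, and its slopes are at most $C/M_{t-1}$.

The updates other than parking raise the speed of a bank by at most $2^{-t-1}$. Both amplitudes $\beta$ are powers of two with $1/\beta\le n_{t+1}$, and the loading increments have slopes and initial values in $\beta\mathbb Z$. Together with Lemma C2(iii), this proves (a) at stage $t+1$. None of these updates depends on the series $\sum_t S_t$.

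**Step 4** (the error to be corrected). Keep the old outer functions. In their total output, replace each track value $z_\nu(x_i)$ by $z_\nu(x_i)+W_\nu(x_i,\theta_i)$. Subtract the result from $\sum_{t'<t}S_{t'}(x)$, and call the difference $\Phi(x,\theta)$.

The function $\Phi$ is continuous on $I^d\times\mathbb T^d$, and $\Phi(x,Mx)$ is the error after all updates of Step 3. By (b) and (c),

$$\|\Phi\|_\infty\le Cn/M .$$

Consider one cell of the product partition, rescaled to the unit cube. There $\sum_{t'<t}S_{t'}$ has degree at most $r$ in each variable. Every other term of $\Phi$ has the form $\pm g(U)$, where $U$ is affine in each variable separately and varies by at most $Cn^{-2}$. By (b), each pure derivative of $\Phi$ of order $r+1$ is at most $Cn^{-r-1}$.

Let $S$ be the spline interpolant of $\Phi$. Interpolating one variable at a time gives

$$\|S\|_\infty\le Cn/M,\qquad\|\Phi-S\|_\infty\le Cn^{-r-1}\le1/M_{t+1}.$$

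**Step 5** (updating the outer functions). Apply Lemma C3 to $S$ in the active correcting bank. If $t\equiv2\pmod3$, also apply it to $S_t$ in the data bank. Add the resulting functions to the old outer functions.

The output is linear in the outer functions, so the new error is exactly $(\Phi-S)(x,Mx)$. This proves (c) at stage $t+1$. Invariant (b) follows from Lemma C3, since $1/\beta\le n_{t+1}$ and both splines have small uniform norm.

By Lemma C3, each function added to the correcting bank has $Y$-norm at most

$$C\,\frac nM\,\beta^{-\gamma}(nB^{2d}\beta)^{1/p}\le Cn^{4d+3}M^{-\varepsilon}\le C/n.$$

Each function added to the data bank has $Y$-norm at most

$$CM^{-s'}(M^dM_{t-1})^\gamma\le Cn\,M^{-(s'-d\gamma)}\le C/n.$$

**Step 6** (limit). The tracks converge uniformly to banks of speed at most one. The outer functions converge in $Y$, and hence uniformly. They are bounded in $Y$ and depend linearly on $(S_t)$. By (c), the limiting output is $\sum_tS_t$. Expanding (C.1) gives the required representation. ∎

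**Lemma C5 (a quantitative form of Bary's theorem).** *Let $1<p<\infty$, $m\ge1$ and $\alpha^m<\gamma<1$. Every function in the unit ball of $C^\gamma(I)$ is a sum of a bounded number of terms*

$$G_1\circ\dots\circ G_m\circ V,$$

*where $V$ is $1$-Lipschitz and $\|G_j\|_{\mathcal G_p}\le C$. The bounds depend only on $p,m,\gamma$.*

*Proof.* **Step 1** (parameters and invariants). Fix $\gamma'\in(\alpha^m,\gamma)$, and put $\xi=\alpha^m/(1-\alpha^m)$. Then $(1+\xi)\gamma'>\xi$. Take $K$ large and then $n_1$ large, and set $M_t=n_t^K$ and $n_{t+1}=M_t^2$.

By Lemma C1 with $r=1$, $\ell=K$ and $\Theta=2K$, it suffices to treat a series $\sum_tS_t$ with

$$\|S_t\|_\infty\le M_t^{-\gamma'},\qquad\operatorname{Lip}(S_t)\le8M_t^{1-\gamma'}.$$

A constant factor can be absorbed into $G_1$.

We maintain four Lipschitz functions, grouped in two pairs that are active alternately, and a step function $\omega$ on $\mathbb R$. Put $\Psi(y)=\int_0^y\omega$. At the start of stage $t$, with $n=n_t$ and $M=M_t$, we require:

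- $F_1+\dots+F_4=\sum_{t'<t}S_{t'}$ and $1/n\le\omega\le1$.
- For each pair, the bank $(\Psi\circ F_c)$ has speed at most $1-2^{-t}$.
- For the active pair, say $F_1,F_2$, there are closed sets $E_1,E_2$ at distance at least $1/n$ such that $F_c$ takes at most $n$ values outside $E_c$.

Initially $F_c=0$, $\omega=1$, and the sets are empty.

**Step 2** (one stage). Apply Lemma C2 to $(\Psi\circ F_3,\Psi\circ F_4)$ with $v=1-2^{-t-1}$. Composing the result with $\Psi^{-1}$ gives $\tilde F_3,\tilde F_4$. They satisfy the third requirement at the next stage. Put

$$e=S_t+(F_3-\tilde F_3)+(F_4-\tilde F_4).$$

Since $\Psi^{-1}$ is $n$-Lipschitz, we have $\|e\|_\infty\le a:=2M^{-\gamma'}$ and $\operatorname{Lip}(e)\le CM^{1-\gamma'}$.

Let $\chi_1=\min\{1,n\operatorname{dist}(\cdot,E_1)\}$ and $\chi_2=1-\chi_1$. Set $\tilde F_c=F_c+\chi_ce$ for $c=1,2$. The four new functions have the required sum. Finally, lower $\omega$ to

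$$\omega_*=M^{\gamma'-1}/n\ge1/n_{t+1}$$

on the closed $a$-neighborhoods of the at most $2n$ values taken by the old $F_c$ outside $E_c$, $c=1,2$.

Lowering $\omega$ increases no speed. On $E_c$, the function $F_c$ is unchanged. Outside $E_c$, the old $F_c$ is locally constant, so the new $\Psi\circ F_c$ has derivative at most $\omega_*\operatorname{Lip}(\chi_ce)\le C/n$ in absolute value. All requirements are therefore preserved. For $K$ large, $\int_{-1}^1\omega^{-\xi}$ increases by at most

$$4na\,\omega_*^{-\xi}=8n^{1+\xi}M^{\xi-(1+\xi)\gamma'}\le1/n.$$

**Step 3** (factorization). The $F_c$ converge uniformly to functions bounded by one, whose sum is $\sum_tS_t$. The weights decrease to a limit $\omega$ with $\int_{-1}^1\omega^{-\xi}\le3$. For $0\le j\le m$ and $|y|\le1$, define

$$\Psi_j(y)=\int_0^y\omega^{\xi(\alpha^{-j}-1)}.$$

Then $\Psi_0(y)=y$ and $\Psi_m'=\omega$. The limiting weight lies below all earlier weights, so $V_c=\Psi_m\circ F_c$ is $1$-Lipschitz.

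Each $\Psi_j$ has a positive derivative almost everywhere, so its inverse is absolutely continuous. Put $G_j=\Psi_{j-1}\circ\Psi_j^{-1}$, extended by constants. A change of variables gives

$$\int|G_j'|^p=\int_{-1}^1(\Psi_{j-1}')^p(\Psi_j')^{1-p}=\int_{-1}^1\omega^{-\xi}\le3,$$

because $p\alpha=p-1$. Since $F_c=G_1\circ\dots\circ G_m\circ V_c$, the proof is complete. ∎

For the lower bounds, fix $c_0\in(0,1]$. An *$N$-test* is a pair $(P,h)$, where $P$ is the average of at least $c_0N^d$ probability measures carried by distinct $N$-cores, and $h\in L^2(P)$. A function $F$ *passes* the test if $\|F-h\|_{L^2(P)}\le N^{-s}/4$.

**Lemma C6 (the random target has no short description).** *Let $\mathcal N$ be a set of functions. Suppose that for all large $N$ there is a list of at most $\exp(c_0N^d/20)$ tests such that every $F\in\mathcal N$ passes one of them. Then $f_\sigma\notin\mathcal N$ almost surely.*

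*In particular, there is $c_*=c_*(d,s)>0$ such that the conclusion holds whenever the $L^2(\mathcal X)$-entropy of $\mathcal N$ is at most $c_*\delta^{-d/s}$ for all small $\delta$.*

*Proof.* Take $N=N_j$ with $j$ large. Fix a test, and condition on the signs of the earlier scales. Subtract those scales from $h$, multiply by $N^s$, and let $h_k$ be the mean of the result under the test's measure on core $k$.

The later scales contribute $o(N^{-s})$ uniformly. If $f_\sigma$ passes, the average of $|\sigma_{j,k}-h_k|$ over the selected cores is therefore at most $1/3$. The signs of the $h_k$ then predict at least two thirds of these $\sigma_{j,k}$. By Hoeffding's inequality, this has probability at most $\exp(-c_0N^d/18)$. A union bound and the limit $j\to\infty$ prove the first claim.

For the second claim, take $c_0=1$ and let $P$ be normalized Lebesgue measure on the cores. Let $h$ range over the centers of a cover of radius $2^{-d/2}N^{-s}/4$. ∎

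**Lemma C7 (large sets with small projections).** *Let $c_0=1-\exp(-6^{-d})$, and let $N$ be large in terms of $Q$ and $d$. For any $w_1,\dots,w_Q\in\mathbb R^d$, there is a set $X$ of at least $c_0N^d$ points in distinct $N$-cores such that each set $w_q\cdot X$ has at most $2N^d/\log^2N$ elements.*

*Proof.* Put $m=\lceil\log^2N\rceil$. Since $d\ge2$, we can choose $v_q\perp w_q$ with $|v_q|=d(2m)^q/N$. The set

$$G=\Big\{\sum_qk_qv_q:k_q\in\{0,\dots,m-1\}\Big\}$$

has $m^Q$ points at mutual distance at least $d/N$. It lies in the unit ball for large $N$, and $w_q\cdot G$ has at most $m^{Q-1}$ elements.

Take $\lceil N^d/m^Q\rceil$ independent translates of $G$ by uniform vectors in $[-1,2]^d$. Their union satisfies the projection bound. A given translate meets a given core with probability $m^Q(6N)^{-d}$. The expected fraction of cores met is therefore at least $c_0$. Choose a realization that attains this fraction, and keep one point in each core it meets. ∎

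## Appendix D. External Lemmas

**Lemma D1 (Hölder–Zygmund spaces; see [21]).** *Let $s>0$.*

*(i) Each $f\in\mathcal C^s$ has a $2\pi$-periodic extension $\sum_{j\ge0}f_j$, where $f_j$ is a trigonometric polynomial of degree at most $2^j$ and $\|f_j\|_\infty\le C2^{-js}\|f\|_{\mathcal C^s}$. For $s'<s$, the extension has $H^{s'}$-norm at most $C\|f\|_{\mathcal C^s}$.*

*(ii) For an integer $r\ge s$, on every subcube of side $h$, the function $f$ is uniformly within $Ch^s\|f\|_{\mathcal C^s}$ of a polynomial of degree at most $r$.*

*(iii) If $\|\partial^kF_j\|_\infty\le2^{j(|k|-s)}$ for all $j\ge0$ and $|k|\le\lfloor s\rfloor+1$, then $\|\sum_jF_j\|_{\mathcal C^s}\le C$.*

**Lemma D2 (entropy estimates).**

*(i) [18] For $1<p\le\infty$, the functions on $[-A,A]$ with $g(0)=0$ and $\|g'\|_{L^p}\le1$ have uniform entropy at most $C_{A,p}/\delta$.*

*(ii) [19] If a bounded subset of a Hilbert space has covering numbers $O(\delta^{-V})$, then its closed absolutely convex hull has entropy $O(\delta^{-2V/(V+2)})$.*

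*(iii) [20] If a bounded subset of a Hilbert space has entropy $O(\delta^{-e})$ with $e>2$, then so does its closed absolutely convex hull.*

**Lemma D3 (properties of ladders; [1, Theorem 1 and Lemmas C5, C7]).**

*(i) Every $f\in\widehat{\mathcal H}^{(L)}$ vanishes at zero and satisfies $|f(x)-f(y)|\le\widehat C^{(L)}(f)\,|x-y|^{2^{1-L}}$.*

*(ii) $(\widehat{\mathcal H}^{(L)},\widehat C^{(L)})$ is a quasi-Banach space. By the Aoki–Rolewicz theorem [22], if $\widehat C^{(L)}(u_j)\le q^j$ with $q<1$, then $\sum_ju_j$ converges and has complexity at most $C_{q,L}$.*

*(iii) A probability measure on $\mathcal H^{(l)}$ with first moment one defines the same next kernel as some probability measure on the unit sphere.*

*(iv) The top layers of countably many canonical depth-$L$ ladders are contained in the top layer of a single one.*

## References

[1] M. Mohammadigohari, G. Di Fatta, G. Nicosia, P. M. Pardalos. Brownian kernel ladders. arXiv:2606.15812.

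[2] B. Follain, F. Bach. Enhanced feature learning via regularisation: integrating neural networks and kernel methods. arXiv:2407.17280.

[3] M. Mohammadigohari. Variation Brownian kernel ladders. arXiv:2608.13882.

[4] Z. Chen. Neural Hilbert ladders: multi-layer neural networks in function space. *J. Mach. Learn. Res.* 25 (2024).

[5] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114 (1957), 953–956.

[6] B. L. Fridman. An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions. *Dokl. Akad. Nauk SSSR* 177 (1967), 1019–1022.

[7] J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13 (1975), 229–234.

[8] A. G. Vitushkin. On Hilbert's thirteenth problem and related questions. *Russian Math. Surveys* 59 (2004), 11–25.

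[9] N. Bary. Mémoire sur la représentation finie des fonctions continues. *Math. Ann.* 103 (1930), 185–248 and 598–653.

[10] J. Schmidt-Hieber. The Kolmogorov–Arnold representation theorem revisited. arXiv:2007.15884.

[11] M.-J. Lai, Z. Shen. The Kolmogorov superposition theorem can break the curse of dimension when approximating high dimensional functions. arXiv:2112.09963.

[12] L. Song, Z. Cheng, J. D. Toscano, L.-L. Wang. Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness. arXiv:2508.04392.

[13] Z. Liu et al. KAN: Kolmogorov–Arnold networks. arXiv:2404.19756.

[14] M. Schölpple, I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711.

[15] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111 (1983), 429–448.

[16] A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

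[17] J. W. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[18] M. Sh. Birman, M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73 (1967), 331–355.

[19] B. Carl. Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.* 29 (1997), 452–458.

[20] B. Carl, I. Kyrezi, A. Pajor. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.* 60 (1999), 871–896.

[21] H. Triebel. *Theory of Function Spaces II*. Birkhäuser, 1992.

[22] N. J. Kalton, N. T. Peck, J. W. Roberts. *An F-Space Sampler*. Cambridge University Press, 1984.
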